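# Diagonal SPA Fixed Points for Complex Permanents: Ramanujan Criterion and Tracy–Widom Asymptotics

Claude

*Autonomous unpublished manuscript*

**Abstract.** The squared modulus of the permanent of a complex $n\times n$ matrix is the partition sum of a double-edge normal factor graph, so it can be estimated with the sum-product algorithm (SPA). Zhou and Vontobel observed numerically that, when the phases of the entries are widely spread, the SPA with mid-point damping tends to reach a diagonal fixed point. There its output does not depend on the phases at all. We ask for which matrices this fixed point is attracting.

For unit-modulus entries and $n\ge3$, the answer is the Ramanujan bound. The fixed point is attracting if the operator norm is below $2\sqrt{n-1}$, and it is reached only from a null set of initializations if the norm is above $2\sqrt{n-1}$. An approximate version holds for matrices whose fixed-point beliefs are small.

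For i.i.d. entries with Rayleigh moduli and independent phases uniform on $[-\alpha,\alpha]$, we locate the large-$n$ transition at $\alpha=\pi-2\sqrt{\pi/n}$ and determine its critical window. For complex Gaussian matrices, the probability that the fixed point is attracting tends to the Tracy–Widom value $F_2(0)\approx0.969$, not to one.

## I. Introduction

### A. Permanents

The permanent of $\boldsymbol\theta\in\mathbb C^{n\times n}$ is
$$\operatorname{perm}(\boldsymbol\theta)\triangleq\sum_{\sigma\in\mathcal S_n}\prod_{i=1}^n\theta_{i,\sigma(i)}.$$
Output probabilities in Boson sampling are proportional to $|\operatorname{perm}(\boldsymbol\theta)|^2$ [1]. For distinguishable particles, this quantity is replaced by $\operatorname{perm}(|\boldsymbol\theta|^2)$, where $|\boldsymbol\theta|^2\triangleq(|\theta_{i,j}|^2)_{i,j}$. A method that sees only $|\boldsymbol\theta|^2$ therefore misses all interference.

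For random matrices, a small mean is known to help. Koehler and Leung [2] approximate the permanent of a complex Gaussian matrix with mean $n^{-1/3+c}$, for any $c>0$, and show that most zeros of the permanent, as a function of the mean, lie at the scale $n^{-1/2}$. The threshold found below lies at this second scale.

### B. The sum-product algorithm and its fixed points

For a non-negative matrix, the Bethe free energy is convex, and the SPA computes the Bethe permanent $\operatorname{perm}_{\mathrm B}$ [3]. In general, the stability of an SPA fixed point is governed by a weighted non-backtracking operator, whose spectrum is accessible through Ihara–Bass formulas [4], [5]. We use this framework, in particular the weighted formula of Watanabe and Fukumizu [4].

### C. Double-edge normal factor graphs

Cao and Vontobel [6] introduced double-edge normal factor graphs (DE-NFGs). One of them, $\mathsf N_{\mathrm{DE}}(\boldsymbol\theta)$, has partition sum $|\operatorname{perm}(\boldsymbol\theta)|^2$. Zhou and Vontobel [7] ran the damped SPA on it for random matrices with phases in $[-\alpha,\alpha]$. Above an $n$-dependent value of $\alpha$, they found that the messages become diagonal with high probability, so that the SPA estimates $\operatorname{perm}(|\boldsymbol\theta|^2)$ instead. To our knowledge, no criterion, threshold, or limiting probability is known for this effect.

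*For which matrices can the SPA forget the phases?* We answer this question in terms of the basin of attraction of the diagonal fixed point. Theorems 5 and 7 treat individual matrices with unit-modulus entries or small beliefs. Theorem 9 treats i.i.d. entries with bounded moments. Theorem 11 gives the limiting probability for the ensembles of [7] over the whole range of $\alpha$. We do not determine the size of the basin when it has positive measure.

### D. Notation and appendices

The imaginary unit is $\iota$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_{\mathrm F}$, and
$$\widehat{\mathbf M}\triangleq\begin{bmatrix}0&\mathbf M\\ \mathbf M^*&0\end{bmatrix}.$$
Constants $C$ may change from line to line and do not depend on $n$. "W.h.p." means with probability tending to one. We write $\xi=\widetilde O(b_n)$ if, for every $c>0$, w.h.p. $|\xi|\le n^cb_n$. Appendix A states the results that we quote, and the other appendices contain the longer proofs.

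## II. Sum-Product Algorithm on the DE-NFG

Let $\mathsf G$ be the bipartite graph on the rows and columns of $\boldsymbol\theta$, with an edge $e=(i,j)$ whenever $\theta_e\triangleq\theta_{i,j}\ne0$. Its vertices are the check nodes of $\mathsf N_{\mathrm{DE}}(\boldsymbol\theta)$.

**Assumption 1.** Throughout, $\mathsf G$ is connected and has minimum degree at least three.

This holds whenever $n\ge3$ and no entry vanishes.

We normalize the message that arrives at a check node $v$ from its neighbor $u$ as
$$\begin{bmatrix}1&\overline{a_{u\to v}}\\ a_{u\to v}&m_{u\to v}\end{bmatrix}.$$
The state space $\Omega$ consists of all collections of positive definite messages, so $m>|a|^2$ on every arc. In these coordinates, the update rules of [7, App. C] for the edge $e=uv$ are
$$a^{\mathrm{new}}_{u\to v}=\frac{\theta_e\overline{\sigma}}{N},\qquad m^{\mathrm{new}}_{u\to v}=\frac{|\theta_e|^2}{N},\tag{1}$$
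where
$$\sigma\triangleq\sum_{x\ne v}a_{x\to u},\qquad N\triangleq|\sigma|^2+\sum_{x\ne v}\bigl(m_{x\to u}-|a_{x\to u}|^2\bigr).$$

One iteration $\Phi:\Omega\to\Omega$ has two half-steps. First, every right-going (row-to-column) message is replaced by the mid-point of its current value and (1). Then the same is done for every left-going message. This is the update order and damping of [7], with the convention that normalized messages are averaged.

The map $\Phi$ commutes with the following *rescaling* by $c>0$: left-going pairs $(a,m)$ become $(ca,c^2m)$, and right-going pairs become $(a/c,m/c^2)$.

A state is *diagonal* if $a\equiv0$. At a diagonal fixed point, put $D_v\triangleq\sum_um_{u\to v}$. Then (1) gives
$$m_{u\to v}D_u=|\theta_e|^2+m_{u\to v}m_{v\to u}.$$
Hence $\beta_e\triangleq m_{u\to v}/D_v$ does not depend on the orientation of $e$, and
$$\sum_{e\ni v}\beta_e=1,\qquad \beta_e(1-\beta_e)D_uD_v=|\theta_e|^2.\tag{2}$$
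Conversely, every positive solution of (2) gives a diagonal fixed point. The $\beta_e$ are its beliefs, and the resulting estimate of the partition sum is $\operatorname{perm}_{\mathrm B}(|\boldsymbol\theta|^2)$ [3]. If such a fixed point exists, it is unique up to rescaling (see Appendix B).

**Definition 2.** Let $\Omega_0\subseteq\Omega$ be the set of states from which the iterates of $\Phi$ converge to a diagonal fixed point. The diagonal fixed point is called

- *attracting* if $\Omega_0$ contains a neighborhood of every diagonal state;
- *avoided* if $\Omega_0$ has Lebesgue measure zero. △

Suppose that the initial state has a positive density on $\Omega$. Then convergence to a diagonal fixed point has positive probability in the first case and probability zero in the second.

## III. Stability of the Diagonal Fixed Point

Given a solution of (2), define
$$t_e\triangleq\sqrt{\frac{\beta_e}{1-\beta_e}},\qquad X_e\triangleq t_e\frac{\theta_e}{|\theta_e|},\qquad(\mathbf By)_{u\to v}\triangleq\widehat X_{v,u}\sum_{x\ne v}y_{x\to u}.$$
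Here $\mathbf X$ is the $n\times n$ matrix with entries $X_e$ on the edges and zero elsewhere.

**Proposition 3.** Suppose that a diagonal fixed point exists, and let $\mathcal E\triangleq\{x+\iota y: x^2+y^2/9<1\}$. The fixed point is attracting if all eigenvalues of $\mathbf B$ lie in $\mathcal E$. It is avoided if some eigenvalue lies outside the closure of $\mathcal E$.

*Proof.* See Appendix B. ∎

Since $t_e^2(1-\beta_e)=\beta_e$, the matrix of squared moduli of $\mathbf B$ has Perron eigenvalue exactly one. Thus the usual mean-square stability test on the computation tree is an equality for every $\boldsymbol\theta$, and the outcome is decided by the phases.

**Lemma 4.** Let $|\lambda|>\max_et_e$ and $c_e\triangleq(1-t_e^2/\lambda^2)^{-1}$. Define the $2n\times2n$ matrix $\mathbf H(\lambda)$ by
$$H_{v,v}\triangleq\Bigl(\lambda+\frac1\lambda\Bigr)\sum_{e\ni v}\beta_ec_e,\qquad H_{v,u}\triangleq-c_e\widehat X_{v,u}\quad(e=uv),$$
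with all other entries zero. Then $\lambda$ is an eigenvalue of $\mathbf B$ if and only if $\mathbf H(\lambda)$ is singular.

*Proof.* We combine the Ihara–Bass elimination [4] with (2). With $s_v\triangleq\sum_uy_{u\to v}$, the equation $\mathbf By=\lambda y$ reads $\lambda y_{u\to v}=\widehat X_{v,u}(s_u-y_{v\to u})$. For a given $s$, the two equations on an edge have the unique solution
$$y_{u\to v}=\frac{\lambda\widehat X_{v,u}s_u-t_e^2s_v}{\lambda^2-t_e^2}.$$
Eigenvectors therefore correspond to non-zero vectors $s$ for which this solution satisfies $s_v=\sum_uy_{u\to v}$. By $\sum_{e\ni v}\beta_e=1$ and
$$\beta_e+\frac{t_e^2}{\lambda^2-t_e^2}=\frac{\beta_e(\lambda^2+1)}{\lambda^2-t_e^2},$$
that condition is $\mathbf H(\lambda)s=0$. ∎

### A. Unit-modulus matrices

**Theorem 5.** Let $\mathsf G$ be $d$-regular, and let every non-zero entry of $\boldsymbol\theta$ have modulus one. Then the diagonal fixed point exists. It is attracting if $\|\boldsymbol\theta\|<2\sqrt{d-1}$ and avoided if $\|\boldsymbol\theta\|>2\sqrt{d-1}$.

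*Proof.* The choice $\beta_e=1/d$, $D_v=d/\sqrt{d-1}$ solves (2) and gives $\mathbf X=\boldsymbol\theta/\sqrt{d-1}$. All $c_e$ are equal. By Lemma 4, a number $\lambda$ with $|\lambda|\ge1$ is an eigenvalue of $\mathbf B$ exactly when $\lambda+1/\lambda$ is an eigenvalue of $\widehat{\mathbf X}$.

If $\|\mathbf X\|<2$, every such $\lambda$ lies on the unit circle and differs from $\pm1$, so the spectrum of $\mathbf B$ lies in $\mathcal E$. If $\|\mathbf X\|>2$, there is a real eigenvalue $\lambda>1$. Now apply Proposition 3. ∎

The proof also explains the role of damping. Below the Ramanujan bound, $\mathbf B$ has spectral radius exactly one, so the undamped iteration is only neutrally stable to first order.

**Example 6.** Let $n\ge4$ be even. The all-one matrix and the Fourier matrix $(e^{2\pi\iota jk/n})_{j,k}$ have the same diagonal fixed point. Their norms are $n$ and $\sqrt n$, so it is avoided for the first and attracting for the second.

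The permanent of the Fourier matrix is zero, because a cyclic shift of the columns both preserves it and multiplies it by $(-1)^{n+1}$. Nevertheless, on an open set of initializations the SPA returns the Bethe permanent of the all-one matrix.

### B. Matrices with small beliefs

**Theorem 7.** There is an absolute constant $C$ with the following property. Suppose that a diagonal fixed point exists and that
$$\varepsilon\triangleq\max_e\beta_e+\bigl\|(|X_{i,j}|^2X_{i,j})_{i,j}\bigr\|\le1/C.$$
Then the fixed point is attracting if $\|\mathbf X\|<2-C\varepsilon$ and avoided if $\|\mathbf X\|>2+C\varepsilon$.

*Proof.* See Appendix C. ∎

If $\max_e\beta_e\le1/2$, bounding row and column sums gives $\varepsilon=O(\sqrt{\max_e\beta_e})$.

## IV. Random Matrices: Threshold and Asymptotics

**Assumption 8.** The entries of $\boldsymbol\theta$ are i.i.d. copies of a variable $\theta$ whose law may depend on $n$. Put $\mu_{p,q}\triangleq\mathbb E[\theta^p\overline{\theta^q}]$. We assume $\Pr(\theta=0)=0$, $\mu_{1,1}=1$, and $\sup_n\mathbb E|\theta|^k<\infty$ for every $k$.

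We write $\mathbf A\triangleq\boldsymbol\theta/\sqrt n$ and $\gamma\triangleq\sqrt n\,|\mu_{1,0}|$.

**Theorem 9.** Under Assumption 8, w.h.p. the diagonal fixed point exists and
$$\|\mathbf A\|\le2-\eta_n\ \Longrightarrow\ \text{attracting},\qquad\|\mathbf A\|\ge2+\eta_n\ \Longrightarrow\ \text{avoided},$$
where one may take

1. $\eta_n=n^{-0.49}$ in general;
2. $\eta_n=n^{-0.69}$ if $\gamma\le1+n^{-1/5}$ and $\mu_{2,1}=O(n^{-1/5})$.

*Proof.* See Appendices D and E. ∎

The second window is narrower than the Tracy–Widom scale $n^{-2/3}$, so it determines limiting probabilities. Let $F_1$ and $F_2$ be the real and complex Tracy–Widom distribution functions.

### A. Symmetric distributions

**Corollary 10** (of Theorem 9). In Assumption 8, let the law of $\theta$ be independent of $n$, sub-Gaussian, and invariant under $\theta\mapsto-\theta$. The probability that the diagonal fixed point is attracting tends to

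- $F_2(0)\approx0.969$ if $\mu_{2,0}=0$;
- $F_1(0)\approx0.832$ if $\theta$ is real.

In both cases, the probability that it is avoided tends to the complementary value.

*Proof.* Symmetry gives $\mu_{1,0}=\mu_{2,1}=0$. Combine part 2 of Theorem 9 with (R5) of Appendix A. ∎

### B. Sector distributions

The distribution $\mathcal D_\alpha$ of [7] is the law of $re^{\iota\phi}$, where $r^2$ is exponential with mean one and $\phi$ is independent and uniform on $[-\alpha,\alpha]$. Thus $\mathcal D_\pi$ is the standard complex Gaussian distribution. For $\mathcal D_\alpha$,
$$\gamma=\frac{\sqrt{\pi n}}{2}\cdot\frac{\sin\alpha}{\alpha},\qquad\mu_{2,1}=\frac32\mu_{1,0}.$$

Let $F_{2,w}$ be the Baik–Ben Arous–Péché distribution function [8], parameterized as in [9]. It satisfies $F_{2,+\infty}=F_2$ and $F_{2,0}=F_1^2$. Put $F_{2,-\infty}\triangleq0$.

**Theorem 11.** Let the entries of $\boldsymbol\theta$ be i.i.d. according to $\mathcal D_{\alpha_n}$, with $\alpha_n\in[0,\pi]$, and suppose that
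$$(n/4)^{1/3}(1-\gamma^2)\to w\in[-\infty,+\infty].$$
Then
$$\Pr(\text{attracting})\to F_{2,w}(0),\qquad\Pr(\text{avoided})\to1-F_{2,w}(0).$$

*Proof.* See Appendix F. ∎

**Corollary 12** (of Theorem 11). For fixed $\alpha<\pi$, the diagonal fixed point is avoided w.h.p. For $\alpha=\pi-c/\sqrt n$ with $c$ fixed,
$$\Pr(\text{attracting})\to\begin{cases}F_2(0)\approx0.969,&0\le c<2\sqrt\pi,\\ F_1(0)^2\approx0.692,&c=2\sqrt\pi,\\ 0,&c>2\sqrt\pi.\end{cases}$$

*Proof.* In the first case $\gamma\to\infty$. In the second, $\gamma=c/(2\sqrt\pi)+O(n^{-1/2})$. ∎

In particular, for about $3\%$ of large complex Gaussian matrices, almost no initialization leads to a diagonal fixed point.

## V. Conclusion

For unit-modulus matrices and for the i.i.d. ensembles considered here, the operator norm decides whether the damped SPA can lose the phases, apart from the borderline cases specified above. For the sector distributions, the transition occurs when the mean of an entry equals $1/\sqrt n$. Even at $\alpha=\pi$, the probability of converging to a diagonal fixed point from an initialization with a density does not tend to one.

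It remains open whether an attracting diagonal fixed point captures most random initializations, and where the SPA goes when that fixed point is avoided.

## Appendix A: Results Used from the Literature

**(R1)** For independent centered variables and $k\ge2$, the Marcinkiewicz–Zygmund inequality gives $\|\sum_i\xi_i\|_{L^k}\le C_k(\sum_i\|\xi_i\|_{L^k}^2)^{1/2}$. If a vector $x$ has independent centered entries with bounded moments of order $2k$, then $\|x^*\mathbf Qx-\mathbb E\,x^*\mathbf Qx\|_{L^k}\le C_k\|\mathbf Q\|_{\mathrm F}$ [10, Lemma B.26].

**(R2)** An $n\times n$ matrix of i.i.d. copies of a centered variable $\xi$ has expected norm at most $C\sqrt n\,\|\xi\|_{L^4}$ [11].

**(R3)** If $\mathbf G$ is a centered Gaussian matrix and $\mathbf M$ is fixed, then $\Pr(\|\mathbf G+\gamma\mathbf M\|\le x)$ is non-increasing in $\gamma\ge0$ [12].

**(R4)** Let $\mathbf W$ be $n\times n$ with i.i.d. centered complex Gaussian columns of covariance $\mathbf I+h^2ff^*$, where $\|f\|=1$. If $(n/4)^{1/3}(1-h^2)\to w\in(-\infty,+\infty]$, then
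$$\Pr\bigl((2n)^{2/3}(\|\mathbf W\|/\sqrt n-2)\le x\bigr)\to F_{2,w}(x).$$
The function $F_{2,w}$ is continuous, and $F_{2,w}(x)\to0$ as $w\to-\infty$ [9, Thms. 1.1, 1.7, 1.9].

**(R5)** For the laws in Corollary 10, $(2n)^{2/3}(\|\mathbf A\|-2)$ has limiting distribution $F_2$ if $\mu_{2,0}=0$, and $F_1$ if $\theta$ is real [13, Thm. 2].

**(R6)** Suppose that the derivative of a smooth local diffeomorphism at a fixed point has an eigenvalue of modulus greater than one. Then the points whose forward orbits stay in a sufficiently small neighborhood of the fixed point lie in a $C^1$ submanifold of positive codimension [14, Thm. III.7].

## Appendix B: Proof of Proposition 3

In (1), $N$ depends on $a$ only quadratically, and $a^{\mathrm{new}}$ vanishes when $a\equiv0$. The Jacobian of $\Phi$ at a diagonal fixed point $m^\star$ therefore splits into an $m$-block and an $a$-block.

### A. Diagonal directions

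On diagonal states, put $\rho\triangleq m/m^\star$ on left-going arcs and $\rho\triangleq m^\star/m$ on right-going arcs. The two half-steps take the respective forms
$$\frac1{\rho'_{u\to v}}=\frac12\Bigl(\frac1{\rho_{u\to v}}+\frac1{\sum_{x\ne v}p_x\rho_{x\to u}}\Bigr),\qquad\rho'_{u\to v}=\frac12\Bigl(\rho_{u\to v}+\frac1{\sum_{x\ne v}p_x/\rho_{x\to u}}\Bigr),$$
where the weights $p_x\propto m^\star_{x\to u}$ sum to one. These maps fix constant vectors and are strictly increasing in every variable that appears.

By Assumption 1, any arc can be reached from any other by a non-backtracking walk. Hence some iterate $\Phi^k$ has an entrywise positive Jacobian with respect to $\rho$ everywhere.

Along an orbit, $\max\rho$ does not increase and $\min\rho$ does not decrease. Both change strictly under $\Phi^k$ unless $\rho$ is constant. Every limit point is therefore constant, and the orbit converges to a rescaling of $m^\star$. This also proves uniqueness up to rescaling.

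At $\rho\equiv1$, the $m$-block is a primitive stochastic matrix. Its eigenvalue $1$ is simple and corresponds to rescaling. Its other eigenvalues lie in the open unit disk.

### B. Off-diagonal directions

Put $y_{u\to v}\triangleq a_{u\to v}/\sqrt{D_v}$ on left-going arcs and $y_{u\to v}\triangleq\overline{a_{u\to v}}/\sqrt{D_v}$ on right-going arcs. At the fixed point, $N=D_u(1-\beta_e)$, and (2) gives
$$\frac{\theta_e}{\sqrt{D_uD_v}\,(1-\beta_e)}=X_e.\tag{3}$$
Thus (1) linearizes to $y\mapsto\mathbf By$.

Split $y=(y_{\mathrm R},y_{\mathrm L})$ by direction, and write $\mathbf By=(\mathbf B_1y_{\mathrm L},\mathbf B_2y_{\mathrm R})$. The $a$-block is the invertible map $\mathbf J$ given by
$$y'_{\mathrm R}=\tfrac12(y_{\mathrm R}+\mathbf B_1y_{\mathrm L}),\qquad y'_{\mathrm L}=\tfrac12(y_{\mathrm L}+\mathbf B_2y'_{\mathrm R}).$$
For $\omega\ne0$, substitution gives Young's relation [16]:
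$$\mathbf Jy=\omega^2y\iff\mathbf B(\omega y_{\mathrm R},y_{\mathrm L})=(2\omega-\omega^{-1})(\omega y_{\mathrm R},y_{\mathrm L}).$$

The map $\omega\mapsto2\omega-\omega^{-1}$ sends the circle $|\omega|=r\ge1$ onto the ellipse with real and imaginary semi-axes $2r-1/r$ and $2r+1/r$. These ellipses partition $\mathbb C\setminus\mathcal E$, and $r=1$ gives the boundary of $\mathcal E$. So $\mathbf J$ has spectral radius less than one under the first hypothesis of the proposition, and greater than one under the second.

### C. The basin of attraction

Use coordinates $(s,z)$ on $\Omega$. Here $s$ is $\ln\rho$ on one chosen arc, and $z$ is the state rescaled to $s=0$, minus the fixed point. Since $\Phi$ commutes with rescaling, $z'$ and $s'-s$ depend only on $z$, and
$$z'=\mathbf Lz+O(\|z\|^2),\qquad s'=s+O(\|z\|).$$
The eigenvalues of $\mathbf L$ are those of the full Jacobian, with the rescaling eigenvalue removed.

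Under the first hypothesis, a small $z$ decays geometrically and $s$ converges. Hence $\Omega_0$ contains an open set around the diagonal fixed points. Every diagonal orbit enters this set. By continuity, so do the orbits of all nearby states.

Under the second hypothesis, we argue as in [15]. Each half-step has the form $(p,q)\mapsto((p+\varphi(q))/2,q)$, which is injective and has constant non-zero Jacobian determinant. Hence $\mathbf L$ is invertible, and preimages of null sets under $\Phi$ are null. By (R6), the points $z$ whose orbits stay close to $0$ lie in a null set $Z$. Therefore $\Omega_0\subseteq\bigcup_{k\ge0}\Phi^{-k}(\mathbb R\times Z)$ is null. ∎

## Appendix C: Proof of Theorem 7

For $|\lambda|\ge1/2$ and small $\varepsilon$, we have
$$c_e-1=O(t_e^2|\lambda|^{-2}),\qquad c_e=1+t_e^2\lambda^{-2}+O(t_e^4).$$
Use the first estimate on the diagonal of $\mathbf H(\lambda)$ and the second off the diagonal. Since $\sum_{e\ni v}t_e^5=O(\varepsilon^{3/2})$, we obtain
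$$\mathbf H(\lambda)=(\lambda+\lambda^{-1})\mathbf I-\widehat{\mathbf X}+\mathbf R(\lambda),\qquad\|\mathbf R(\lambda)\|\le C_1\varepsilon,$$
with an absolute constant $C_1$. The matrix $\mathbf R(\lambda)$ is analytic in $\lambda$ and Hermitian for real $\lambda$.

Suppose that $\|\mathbf X\|>2+C_1\varepsilon$. Then $\mathbf H(1)$ has a negative eigenvalue, while $\mathbf H(\lambda)$ is positive definite for large real $\lambda$. So $\mathbf H(\lambda)$ is singular for some $\lambda>1$. By Lemma 4 and Proposition 3, the fixed point is avoided.

Now suppose that $\mathbf B$ has an eigenvalue $\lambda=x+\iota y\notin\mathcal E$. Then $|\lambda|\ge1$. Take a unit vector $s$ in the kernel of $\mathbf H(\lambda)$, and put $\psi(z)\triangleq s^*\mathbf R(z)s$. Then
$$\lambda+\lambda^{-1}+\psi(\lambda)=s^*\widehat{\mathbf X}s\in\bigl[-\|\mathbf X\|,\|\mathbf X\|\bigr].\tag{4}$$

We claim that $|\operatorname{Im}\psi(\lambda)|\le C\varepsilon|y|$. This is immediate if $|y|\ge1/2$. Otherwise, the segment from $x$ to $\lambda$ lies in $|z|\ge\sqrt3/2$. There Cauchy's estimate gives $|\psi'|\le C\varepsilon$, and the claim follows because $\psi(x)$ is real.

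If $y=0$, then (4) gives $\|\mathbf X\|\ge2-C_1\varepsilon$.

If $y\ne0$, the imaginary part of (4) gives $1-|\lambda|^{-2}\le C\varepsilon$, so $|\lambda|^2=1+O(\varepsilon)$. Since $\lambda\notin\mathcal E$, we have $\frac89y^2\le|\lambda|^2-1$. It follows that $\lambda=\pm1+O(\sqrt\varepsilon)$ and
$$\lambda+\lambda^{-1}\mp2=(\lambda\mp1)^2/\lambda=O(\varepsilon).$$
Again (4) gives $\|\mathbf X\|\ge2-C\varepsilon$.

Thus, for a sufficiently large $C$, the inequality $\|\mathbf X\|<2-C\varepsilon$ forces the spectrum of $\mathbf B$ into $\mathcal E$. Proposition 3 completes the proof. ∎

## Appendix D: Two Norm Estimates

We must show that certain perturbations of norm about $n^{-1/2}$ change an operator norm by only $o(n^{-2/3})$. To do so, we amplify the perturbation, bound the resulting norm coarsely, and use convexity. From now on,
$$\tau\triangleq n^{-1/5},\qquad T\triangleq\tau\sqrt n=n^{3/10},\qquad f\triangleq(1,\dots,1)^{\mathsf T}/\sqrt n.$$

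**Lemma 13.** If $\|\mathbf M\pm T\mathbf N\|\le2+C\tau^2$ for both signs, then
$$\|\mathbf M+\mathbf N\|-2=\bigl(1+O(1/T)\bigr)(\|\mathbf M\|-2)+O(n^{-7/10}).$$

*Proof.* The function $\nu\mapsto\|\mathbf M+\nu\mathbf N\|$ is convex. Its average slope on $[0,1]$ lies between those on $[-T,0]$ and $[0,T]$. This slope therefore has modulus at most $(2+C\tau^2-\|\mathbf M\|)/T$. ∎

**Lemma 14.** Let $\zeta$ be a complex variable, each of whose absolute moments is bounded uniformly in $n$, with
$$\mathbb E|\zeta|^2=1+O(\tau^2),\qquad\sqrt n\,|\mathbb E\zeta|\le1+\tau,\qquad\mathbb E[|\zeta|^2\zeta]=O(\tau).$$
Let $\mathbf M$ have i.i.d. entries distributed as $\zeta/\sqrt n$, with rows $x_1^*,\dots,x_n^*$. Put $\Delta_i\triangleq\|x_i\|^2-\mathbb E|\zeta|^2$. For any deterministic real $\nu$ with $|\nu|\le T$, w.h.p.
$$\|\operatorname{diag}(1+\nu\Delta_i)\,\mathbf M\|\le2+C\tau^2.$$

*Proof.* We use the barrier method of [17], [18], with regularity shifts of the kind introduced in [19].

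*Step 1: moment estimates.* Define
$$\xi_i\triangleq(1+\nu\Delta_i)^2,\qquad g\triangleq(1+\tau)^2,\qquad\boldsymbol\Sigma\triangleq\mathbf I+gff^*,\qquad y_i\triangleq\boldsymbol\Sigma^{-1/2}x_i.$$
The goal is $\sum_i\xi_ix_ix_i^*\preceq(4+C\tau^2)\mathbf I$. We drop the index $i$ where possible.

We have $n\,\mathbb E[xx^*]=\operatorname{Var}(\zeta)\mathbf I+n|\mathbb E\zeta|^2ff^*$, with $n|\mathbb E\zeta|^2\le g$. Splitting $x$ into its mean and its centered part and using (R1), we get, for deterministic $\mathbf Q\succeq0$,
$$\begin{aligned}
\mathbb E[y^*\mathbf Qy]&\le(1+C\tau^2)\operatorname{tr}\mathbf Q/n,\\
\bigl|\mathbb E[y^*\mathbf Qy]-\operatorname{tr}\mathbf Q/n\bigr|&\le C(\tau^2\operatorname{tr}\mathbf Q+\|\mathbf Q\|)/n,\\
\bigl\|y^*\mathbf Qy-\mathbb E[y^*\mathbf Qy]\bigr\|_{L^k}&\le C_k\|\mathbf Q\|_{\mathrm F}/n.
\end{aligned}\tag{5}$$

Also $\|\Delta\|_{L^k}\le C_kn^{-1/2}$. By independence, $\mathbb E[\Delta xx^*]$ has diagonal entries $O(n^{-2})$ and off-diagonal entries $O(\tau n^{-5/2})$, so its norm is $O(\tau n^{-3/2})$. For a unit vector $v$, the Cauchy–Schwarz inequality gives $\mathbb E[\Delta^2|v^*x|^2]\le C/n^2$. Since $\xi-1=2\nu\Delta+\nu^2\Delta^2$, we conclude that
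$$\|\xi-1\|_{L^k}\le C_k\tau,\qquad\bigl\|\mathbb E[(\xi-1)yy^*]\bigr\|\le C\tau^2/n.\tag{6}$$

*Step 2: adding one row.* Fix $\mathbf S\succeq0$ and $u>\|\mathbf S\|$, and put
$$\mathbf R\triangleq(u\mathbf I-\mathbf S)^{-1},\qquad p\triangleq\operatorname{tr}\mathbf R/n,\qquad r\triangleq\|\mathbf R\|/n.$$
Suppose that $p\le1/2$ and $r\le\tau$. For a new pair $(\xi,y)$, define
$$q\triangleq\frac{y^*\mathbf R^2y}{\operatorname{tr}\mathbf R^2},\qquad s\triangleq y^*\mathbf Ry+q\|\mathbf R\|.$$
Since $\|\mathbf R\|_{\mathrm F}^2\le n^2r$, the bounds (5) give
$$\|q\|_{L^k}\le C_k/n,\qquad\|s-p\|_{L^k}\le C_k(\sqrt r+\tau^2).\tag{7}$$
By (6), (7), and Markov's inequality, the event $\mathcal G\triangleq\{|\xi-1|\le0.1,\ |s-p|\le0.1\}$ fails with probability at most $n^{-2}$ for large $n$. Let
$$\delta\triangleq\frac{\xi q}{1-\xi s}\ \text{ on }\mathcal G,\qquad\delta\triangleq0\ \text{ otherwise}.$$

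On $\mathcal G$, we have $\xi y^*\mathbf Ry<1$, so $\|\mathbf S+\xi yy^*\|<u+\delta$. The matrix $\mathbf R'\triangleq((u+\delta)\mathbf I-\mathbf S)^{-1}$ commutes with $\mathbf R$ and satisfies $\mathbf R/(1+\delta\|\mathbf R\|)\preceq\mathbf R'\preceq\mathbf R$. The Sherman–Morrison formula gives
$$\begin{aligned}
\operatorname{tr}\bigl((u+\delta)\mathbf I-\mathbf S-\xi yy^*\bigr)^{-1}
&=\operatorname{tr}\mathbf R-\delta\operatorname{tr}(\mathbf R\mathbf R')+\frac{\xi y^*\mathbf R'^2y}{1-\xi y^*\mathbf R'y}\\
&\le\operatorname{tr}\mathbf R+\Bigl(\frac{\xi q}{1-\xi y^*\mathbf Ry}-\frac{\delta}{1+\delta\|\mathbf R\|}\Bigr)\operatorname{tr}\mathbf R^2.
\end{aligned}$$
The bracket vanishes by the choice of $\delta$. So adding the row and shifting $u$ by $\delta$ does not increase $p$.

*Step 3: the expected shift.* Put $\kappa\triangleq1/(1-p)$. On $\mathcal G$, Taylor's theorem gives
$$\frac{\xi}{1-\xi s}\le\kappa+\kappa^2(\xi-1)+\kappa^2(s-p)+C\bigl((\xi-1)^2+(s-p)^2\bigr).$$
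For large $C$, the right-hand side is non-negative everywhere. We may therefore multiply it by $q$ and take the unrestricted expectation to bound $\mathbb E\delta$.

By (5) and (6), $\mathbb Eq\le(1+C\tau^2)/n$ and $|\mathbb E[q(\xi-1)]|\le C\tau^2/n$. Next,
$$\mathbb E[q(s-p)]=\operatorname{Cov}(q,y^*\mathbf Ry)+\mathbb Eq\cdot\bigl(\mathbb E[y^*\mathbf Ry]-p\bigr)+\|\mathbf R\|\,\mathbb Eq^2\le C(r+\tau^2)/n.$$
Here the covariance is at most $C\|\mathbf R^2\|_{\mathrm F}\|\mathbf R\|_{\mathrm F}/(n^2\operatorname{tr}\mathbf R^2)\le Cr/n$. By (6) and (7), the quadratic terms also contribute at most $C(r+\tau^2)/n$. Hence there is a constant $C_0$ such that
$$n\,\mathbb E\delta\le\frac1{1-p}+C_0r+C\tau^2,\qquad\mathbb E\delta^2\le C/n^2.\tag{8}$$

*Step 4: adding all rows.* Put
$$p_\star\triangleq\frac1{1+g}+n^{-1/2},\qquad h(p)\triangleq\min\Bigl\{\tau,\frac{p_\star-p+\tau^2}{C_0}\Bigr\}.$$
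For large $n$, $p_\star\le1/2$. We maintain the conditions $p\le p_\star$ and $r\le h(p)$. For large $n$, they hold at the starting point
$$\mathbf S_0\triangleq(1+g)ff^*,\qquad u_0\triangleq1+g+n^{-1/2}.$$

For $i=1,\dots,n$, add $\xi_iy_iy_i^*$ and shift $u$ by $\delta_i$ as in Step 2. Then increase $u$ continuously until $r\le h(p)$. Stop the process if some event $\mathcal G$ fails; this has probability at most $1/n$.

During the continuous increases, $-dp/du=\operatorname{tr}\mathbf R^2/n\ge nr^2\ge nh(p)^2$. Since $p$ never increases in the whole process, their total length is at most
$$\int_0^{p_\star}\frac{dp}{nh(p)^2}\le\frac{C}{n\tau^2}=O(\tau^2).$$

The maintained conditions give
$$\frac1{1-p}+C_0r\le\frac1{1-p}+p_\star-p+\tau^2\le\frac1{1-p_\star}+\tau^2=1+\frac1g+O(\tau^2).$$
By (8), the conditional means of the $\delta_i$ sum to at most $1+1/g+C\tau^2$. The associated martingale has variance $O(1/n)=o(\tau^4)$. Thus, w.h.p.,
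$$\mathbf S_0+\sum_i\xi_iy_iy_i^*\preceq u_\star\mathbf I,\qquad u_\star\triangleq2+g+1/g+C\tau^2.$$

It follows that $\sum_i\xi_ix_ix_i^*\preceq\boldsymbol\Sigma^{1/2}(u_\star\mathbf I-\mathbf S_0)\boldsymbol\Sigma^{1/2}$. The right-hand side has eigenvalues $u_\star$ and $(1+g)(u_\star-1-g)$. Both are $4+O(\tau^2)$, because $g+1/g=2+O(\tau^2)$. ∎

## Appendix E: Proof of Theorem 9

Put $P_{i,j}\triangleq|A_{i,j}|^2$ and $\Delta_v\triangleq\sum_{e\ni v}P_e-1$. We first solve (2). For related concentration results on Sinkhorn scaling, see [20].

**Lemma 15.** W.h.p., (2) has a positive solution with $D_v=\sqrt n\,e^{-z_v}$, where $\|z+\Delta\|_\infty=\widetilde O(1/n)$ and $\max_e\beta_e=\widetilde O(1/n)$.

*Proof.* By the moment assumption, (R1), and union bounds,
$$\max_eP_e=\widetilde O(1/n),\qquad\|\Delta\|_\infty=\widetilde O(n^{-1/2}),\qquad\|\widehat{\mathbf P}\Delta\|_\infty=\widetilde O(1/n).$$
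For the last estimate, write the coordinate of row $i$ as
$$\sum_jP_{i,j}(P_{i,j}-1/n)+\sum_jP_{i,j}\sum_{l\ne i}(P_{l,j}-1/n).$$
The first sum is $\widetilde O(1/n)$. The second is a sum over $j$ of independent centered terms with $L^k$-norms $O(n^{-3/2})$. Columns are treated in the same way.

Let $b(s)\triangleq(1-\sqrt{1-4s})/2=s+O(s^2)$, so that $b(1-b)=s$. It suffices to find a zero of
$$\Gamma_v(z)\triangleq\sum_{e=uv}b\bigl(P_e\exp(z_u+z_v)\bigr)-1,$$
since the summands can then be taken as the $\beta_e$. Let $V\subset\mathbb R^{2n}$ be the subspace on which the row coordinates and the column coordinates have equal sums. Both $\Delta$ and all values of $\Gamma$ lie in $V$. Expanding gives, uniformly in $v$,
$$\Gamma_v(-\Delta)=-\Delta_v^2-(\widehat{\mathbf P}\Delta)_v+\widetilde O(1/n)=\widetilde O(1/n).$$

The derivative $\mathbf L\triangleq\Gamma'(0)$ maps $V$ into $V$. It equals $\mathbf I+\widehat{\mathbf P}+\widetilde O(n^{-1/2})$ in both the $\ell^2$ and the $\ell^\infty$ operator norm. By (R2), $\|\widehat{\mathbf P}-\mathbb E\widehat{\mathbf P}\|=\widetilde O(n^{-1/2})$, and the quadratic form of $\mathbb E\widehat{\mathbf P}$ is non-negative on $V$. Hence, w.h.p.,
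$$\|z\|_2\le2\|\mathbf Lz\|_2\le2\sqrt{2n}\,\|\mathbf Lz\|_\infty\qquad\text{for all }z\in V.$$
The rows of $\widehat{\mathbf P}$ have Euclidean norm $\widetilde O(n^{-1/2})$, so $\|\widehat{\mathbf P}z\|_\infty\le\widetilde O(1)\|\mathbf Lz\|_\infty$. Therefore $\mathbf L$ has an inverse on $V$ whose $\ell^\infty$ operator norm is $\widetilde O(1)$.

For $\|z\|_\infty\le n^{-1/4}$, the $\ell^\infty$ operator norm of $\Gamma'(z)-\mathbf L$ is $\widetilde O(n^{-1/4})$. On this ball in $V$, the map $z\mapsto z-\mathbf L^{-1}\Gamma(z)$ is thus w.h.p. $\frac12$-Lipschitz. It moves $-\Delta$ by $\widetilde O(1/n)$, so it has a fixed point within $\widetilde O(1/n)$ of $-\Delta$. ∎

Let $K_{i,j}\triangleq e^{z_i/2}A_{i,j}e^{z_j/2}$. By (2) and (3), $|K_e|^2=\beta_e(1-\beta_e)$ and $X_e=K_e/(1-\beta_e)$. Hence both $X_e-K_e$ and $|X_e|^2X_e$ equal $|K_e|^2K_e+O(|K_e|^5)$.

The matrices of error terms have norm $\widetilde O(n^{-3/2})$. The matrix $(|K_e|^2K_e)$ is a bounded diagonal scaling of $(|A_e|^2A_e)$, whose entries are i.i.d. with mean $\mu_{2,1}n^{-3/2}$. By (R2), the parameter $\varepsilon$ of Theorem 7 satisfies
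$$\varepsilon+\|\mathbf X-\mathbf K\|=\widetilde O\bigl(n^{-1}+|\mu_{2,1}|n^{-1/2}\bigr).\tag{9}$$
Since $\|\mathbf K\|=(1+\widetilde O(n^{-1/2}))\|\mathbf A\|$, part 1 follows from Theorem 7.

For part 2, let $\boldsymbol\Delta^{\mathrm L}$ and $\boldsymbol\Delta^{\mathrm R}$ be the diagonal matrices of the row and column coordinates of $\Delta$, and put
$$\mathbf N\triangleq-\tfrac12(\boldsymbol\Delta^{\mathrm L}\mathbf A+\mathbf A\boldsymbol\Delta^{\mathrm R}).$$
Lemma 14 with $\nu=0$ gives $\|\mathbf A\|\le3$ w.h.p. Lemma 15 then gives $\|\mathbf K-\mathbf A-\mathbf N\|=\widetilde O(1/n)$. Applying Lemma 14 to $\mathbf A$ and $\mathbf A^{\mathsf T}$ with $\nu=\pm T$, we get w.h.p.
$$\|\mathbf A\pm T\mathbf N\|\le\tfrac12\|(\mathbf I\mp T\boldsymbol\Delta^{\mathrm L})\mathbf A\|+\tfrac12\|\mathbf A(\mathbf I\mp T\boldsymbol\Delta^{\mathrm R})\|\le2+C\tau^2.$$
By Lemma 13 and (9),
$$\|\mathbf X\|-2=(1+o(1))(\|\mathbf A\|-2)+\widetilde O(n^{-7/10}),\qquad\varepsilon=\widetilde O(n^{-7/10}).$$
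Theorem 7 now gives part 2. ∎

## Appendix F: Proof of Theorem 11

The laws $\mathcal D_{\alpha_n}$ satisfy Assumption 8. By passing to subsequences, we may treat the three ranges of $\gamma$ below separately. In the last two, $w=-\infty$.

When $\gamma\le3$, we have $\pi-\alpha=O(n^{-1/2})$, and we use the following coupling. Let $G_{i,j}=re^{\iota\phi}$ be standard complex Gaussian, with $\phi\in(-\pi,\pi]$, and put
$$\theta_{i,j}\triangleq re^{\iota\phi\alpha/\pi},\qquad Y_{i,j}\triangleq\theta_{i,j}-G_{i,j}-\mu_{1,0}.$$
Then
$$\mathbf A=\mathbf M_\gamma+\mathbf Y/\sqrt n,\qquad\mathbf M_\gamma\triangleq\mathbf G/\sqrt n+\gamma ff^*.$$
The $Y_{i,j}$ are i.i.d. and centered, and
$$\|Y_{i,j}\|_{L^k}\le C_kn^{-1/2},\qquad\mathbb E\bigl[Y_{i,j}\overline{G_{i,j}}\bigr]=\frac{\sin(\pi-\alpha)}{\pi-\alpha}-1=O(1/n).\tag{10}$$

### A. Case $\gamma\le1+\tau$

Let $\zeta\triangleq G_{1,1}+\mu_{1,0}\pm TY_{1,1}$. By (10), we have $\mathbb E\zeta=\mu_{1,0}$, $\mathbb E|\zeta|^2=1+O(\tau^2)$, and $\|\zeta-G_{1,1}\|_{L^k}\le C_k\tau$. The last bound gives $\mathbb E[|\zeta|^2\zeta]=O(\tau)$. Lemma 14 with $\nu=0$ and Lemma 13 therefore give, w.h.p.,
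$$\|\mathbf A\|-2=(1+o(1))(\|\mathbf M_\gamma\|-2)+O(n^{-7/10}).\tag{11}$$

Define
$$\Pi_n(\gamma,x)\triangleq\Pr\bigl((2n)^{2/3}(\|\mathbf M_\gamma\|-2)\le x\bigr).$$
By (R3), this is non-increasing in $\gamma$. We claim that $\Pi_n(\gamma,x)\to F_{2,w}(x)$.

First let $w>-\infty$, and let $v$ be an independent standard complex Gaussian vector. The columns of $\mathbf G+hfv^*$ are i.i.d. with covariance $\mathbf I+h^2ff^*$. Given $v$, unitary invariance shows that $\|\mathbf G+hfv^*\|/\sqrt n$ is distributed as $\|\mathbf M_{h\|v\|/\sqrt n}\|$. Both choices $h=\gamma(1\pm n^{-2/5})$ have the same limit $w$, so (R4) gives
$$\mathbb E\,\Pi_n\bigl(h\|v\|/\sqrt n,x\bigr)\to F_{2,w}(x).$$
Since $\|v\|/\sqrt n=1+\widetilde O(n^{-1/2})$, the two values of $h\|v\|/\sqrt n$ enclose $\gamma$ w.h.p. Monotonicity proves the claim.

If $w=-\infty$, monotonicity gives $\limsup_n\Pi_n(\gamma,x)\le F_{2,w'}(x)$ for every finite $w'$. Letting $w'\to-\infty$ proves the claim in this case too.

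Finally, $\mu_{2,1}=O(n^{-1/2})$, so part 2 of Theorem 9 applies. The theorem follows in this range from (11), the continuity of $F_{2,w}$, and $n^{-0.69}=o(n^{-2/3})$.

### B. Case $1+\tau<\gamma<3$

By (R2) and (10), $\|\mathbf A-\mathbf M_\gamma\|=\widetilde O(n^{-1/2})$. By part 1 of Theorem 9 and (R3), it suffices to show that, for $\gamma_0\triangleq1+\tau$, w.h.p.
$$\|\mathbf M_{\gamma_0}\|\ge2+\tau^2/2.$$

By unitary invariance, replace $f$ with the first coordinate vector. Apply Householder bidiagonalization, starting with the first row, as in [9]. This turns $\widehat{\mathbf M}_{\gamma_0}$ into the adjacency matrix of a weighted path. Its first weight is the norm of the first row, which is $\sqrt{1+\gamma_0^2}+\widetilde O(n^{-1/2})$. The next $\lfloor\sqrt n\rfloor$ weights have laws $\chi_{2l}/\sqrt{2n}$ with $l=n-O(\sqrt n)$, so they are uniformly $1+\widetilde O(n^{-1/2})$.

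The infinite path with weights $\sqrt{1+\gamma_0^2},1,1,\dots$ has the eigenvector
$$\bigl((1+\gamma_0^2)^{-1/2},\ \gamma_0^{-1},\ \gamma_0^{-2},\ \dots\bigr)$$
with eigenvalue $\gamma_0+1/\gamma_0=2+\tau^2/(1+\tau)$. Truncating this vector after $\lfloor\sqrt n\rfloor$ coordinates changes its Rayleigh quotient by $O(e^{-\tau\sqrt n})$. Using the truncation as a test vector gives
$$\|\mathbf M_{\gamma_0}\|\ge2+\frac{\tau^2}{1+\tau}-\widetilde O(n^{-1/2}),$$
as required.

### C. Case $\gamma\ge3$

The variable $f^*\mathbf Af$ has mean $\gamma$ and variance at most $1/n$. Hence $\|\mathbf A\|\ge5/2$ w.h.p., and the fixed point is avoided w.h.p. by part 1 of Theorem 9. ∎
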